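# Borrowing Privacy Credits: A Relatively Complete Separation Logic for Private Higher-Order Programs with Location-Free Results

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clutch-DP verifies differential privacy of higher-order, stateful programs by treating the privacy budget as a separation logic resource. Its main theorem goes in one direction only, from proofs to privacy. The composition law behind it is also lossy: we exhibit programs whose privacy parameters tend to zero, but for which every derivation by that law has $\varepsilon+4\delta\ge1$.

We extend the logic without adding any new kind of credit. Credits can now be redistributed in expectation at a sampling step, and they can be borrowed. We prove a stronger adequacy theorem, which accounts for credits left in the postcondition. We also prove its converse, relative to the ambient mathematics, for sequential programs with discrete sampling whose text and results contain no heap locations. These programs may use higher-order state and may diverge. Such a program is $(\varepsilon,\delta)$-differentially private exactly when the extended logic proves that it is.

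The same two credits then express Rényi privacy exactly. They also support tight composition for discrete dominating pairs, amplification by subsampling, and an advanced-composition bound for the interactive Sparse Vector Technique.

## 1 Introduction

Differential privacy (DP) [Dwork et al. 2006] limits how much one individual's data can change the output distribution of a program. Privacy proofs usually treat its parameters $\varepsilon$ and $\delta$ as a budget on which the parts of a program draw. Clutch-DP [Haselwarter et al. 2026] turns this budget into *privacy credits* in the separation logic Iris. Its main theorem says that a program verified with $(\varepsilon,\delta)$ credits is $(\varepsilon,\delta)$-DP. We strengthen that theorem and, for an extended logic, prove a converse.

*Budgets and losses.* A Clutch-DP budget can only decrease. The privacy loss of a run, that is, the logarithm of the ratio of its probabilities under two inputs, moves in both directions. It may even exceed the budget for a while and then return. An exact logic should be able to follow both movements.

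### 1.1 The Challenges of Exact Privacy Accounting

We consider three challenges. Haselwarter et al. raise the first two in their §6 and §7.

**(i) Outcome-dependent budgets.** Their *choice composition* theorem allows two branches, requires the branches to be disjoint, and charges the worse continuation. They ask whether there is an expectation-preserving law for both kinds of credit.

**(ii) Composition beyond addition.** Advanced composition, subsampling and Rényi DP are left to future work. The gap already shows in the program
$$f_k\ x\ \triangleq\ \big(\mathsf{Laplace}\ \tfrac1k\ x,\ \dots,\ \mathsf{Laplace}\ \tfrac1k\ x\big)\qquad(k\text{ components}).\tag{1}$$
It is $\big(\frac1{2k}+\sqrt{2\ln(1/\delta)/k},\ \delta\big)$-DP for every $\delta\in(0,1)$. Yet choice composition never gets below $\varepsilon+4\delta=1$ (Theorem 6.3).

**(iii) Completeness.** Adding one rule for each known composition theorem would leave open whether further rules are missing.

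### 1.2 Existing Completeness Guarantees

The logic eRHL [Avanzini et al. 2025] is complete for DP of almost surely terminating programs in a first-order imperative language. Hostert et al. [2026] give a method for proving completeness of Iris-based logics. We know of no completeness theorem for $(\varepsilon,\delta)$-DP that covers higher-order state.

### 1.3 Exact Accounting in Ledger

Our extension of Clutch-DP, called Ledger, has four probabilistic rules. **Sample** redistributes both credits in expectation. **Loan** supplies multiplicative credit that must be returned in the postcondition. **Test** splits a goal into one goal for each pair of test functions. **Slack** supplies an arbitrarily small additive credit. Loan is the main new idea. It lets a proof overspend temporarily, although all credits stay nonnegative and the logic stays affine.

*Contributions.*

1. *Adequacy with refunds* for all programs, and its *converse* for programs whose text and results are location-free (Theorem 3.3).
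2. *A necessary and sufficient composition law* for approximate couplings with outcome-dependent budgets (Theorem 5.1). It strengthens choice composition and answers (i).
3. *Reusable specifications* for the principles in (ii). In particular, Rényi DP is the specification of pure DP with one fixed assertion added to both the precondition and the postcondition (Theorem 4.2).
4. *A lower bound for choice composition*, showing that the gain is real (Theorem 6.3).

Completeness is relative in the usual sense: true mathematical side conditions come for free. The proofs are on paper and have not been mechanized. We do not model the presampling tapes of Clutch-DP.

*Outline.* Section 2 fixes notation, Section 3 presents the logic and the main theorem, and Section 4 applies them. Sections 5 and 6 prove soundness and completeness without using Section 4. Section 7 discusses related work.

## 2 Differential Privacy and Programming Language Preliminaries

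### 2.1 Probability Theory and Differential Privacy

A *distribution* $\mu$ is a nonnegative function on a countable set with total mass $|\mu|\le1$. We write $\mathbb E_\mu F=\sum_a\mu(a)F(a)$ and $x_+=\max(x,0)$. For $\gamma\ge0$ and $\alpha>1$, let
$$H_\gamma(\mu\|\nu)=\sum_a(\mu(a)-\gamma\nu(a))_+,\qquad D_\alpha(\mu\|\nu)=\frac1{\alpha-1}\ln\sum_{\mu(a)>0}\mu(a)^\alpha\nu(a)^{1-\alpha}.$$
A mechanism is $(\varepsilon,\delta)$-DP if its output distributions on adjacent inputs satisfy $H_{\mathrm e^\varepsilon}\le\delta$. It is $(\alpha,r)$-Rényi DP if they satisfy $D_\alpha\le r$ [Mironov 2017].

### 2.2 The Language

We use the language of Clutch-DP: sequential call-by-value ML with recursive functions, sums, products and higher-order references. The sampler $\mathsf{Laplace}\ t\ m$, for $t>0$, returns $z\in\mathbb Z$ with probability $\tanh(t/2)\,\mathrm e^{-t|z-m|}$. We allow countably many further samplers of integers or Booleans, each of mass one, such as coins or discrete Gaussians. All expressions below are closed.

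Every expression has exactly one of three forms:

- a value;
- $K[e]$, where $K$ is an evaluation context and $e$ is a pure redex, $\mathsf{ref}\ v$, $!\ell$, $\ell\gets v$ or a sampler;
- a *stuck* expression, which is not a value and has no step in any heap.

Locations are created only by $\mathsf{ref}$, which picks an unallocated one. They can only be read, written or tested for equality.

Let $\mathsf{exec}_n(e,\sigma)$ be the distribution of values reached from $e$ and heap $\sigma$ within $n$ steps. Let $\mathsf{exec}$ be its limit. Stuck and divergent runs lose their mass. As in Clutch-DP, a program $f$ is *externally* $(\varepsilon,\delta)$-DP if $x\mapsto\mathsf{exec}(f\,x,\sigma)$ is $(\varepsilon,\delta)$-DP for every $\sigma$.

**Definition 2.1.** A configuration $(e,\sigma)$ is *well-formed* if every location occurring in it is allocated in $\sigma$. It is *good* if, in addition, no value in the support of $\mathsf{exec}(e,\sigma)$ contains a location. We call $e$ *self-contained* if $(e,\emptyset)$ is good, and write $[\![e]\!]=\mathsf{exec}(e,\emptyset)$.

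For example, every program without location literals that returns first-order data is self-contained, however it uses the heap internally.

**Lemma 2.2.** Steps of positive probability preserve goodness. If $(K[\mathsf{ref}\ v],\sigma)$ is good and $\ell\notin\operatorname{dom}\sigma$, then $(K[\ell],\sigma[\ell\mapsto v])$ is good and has the same $\mathsf{exec}_n$ as the actual successor, for all $n$.

*Proof.* The first claim is immediate. For the second, consider two well-formed configurations that differ by a permutation of locations. Corresponding steps have equal probabilities and lead to configurations of the same kind; at an allocation, compose the permutation with a transposition of unused locations. By induction on $n$, the two distributions $\mathsf{exec}_n$ have equal mass and agree on location-free values. The two configurations in the statement differ by such a permutation. ∎

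## 3 Program Logic

*The logical connectives.* Ledger is built on Iris [Jung et al. 2018]. We use the later modality $\triangleright$, the basic update $\mathsf{upd}$, and exclusive points-to assertions $\mapsto$ and $\mapsto_s$ for the left and right heaps. The credits $\mathsf{mul}(\varepsilon)$ and $\mathsf{add}(\delta)$ are those of Clutch-DP. Both are nonnegative, both split and combine by addition, and $\mathsf{add}(1)\vdash\mathsf{False}$. For $\gamma\ge1$ we abbreviate
$$\mathsf{cr}(\gamma,d)\triangleq\mathsf{mul}(\ln\gamma)*\mathsf{add}(d).$$
Quadruples come from a relational weakest precondition:
$$\{P\}\,e\sim e'\,\{Q\}\ \triangleq\ \Box\big(P\mathrel{-\!\!*}\mathsf{wp}\ e\sim e'\,\{Q\}\big).$$
Postconditions take the two results $v,v'$ as arguments. An assertion is *valid* if it holds in the model of Section 5.2. It is *derivable* if it can be proved in Iris from the rules of this section, with $\mathsf{wp}$ kept abstract.

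### 3.1 Menus, Tests and Plans

**Definition 3.1.** A *menu* on countable sets $A,B$ is a set $M\subseteq A\times B\times[1,\infty)\times[0,\infty)$. A *test* for $M$ is a pair $F:A\to[0,1]$, $G:B\to[0,1]$ such that
$$F(a)\le\gamma G(b)+d\qquad\text{for all }(a,b,\gamma,d)\in M.$$
For distributions $\mu$ on $A$ and $\nu$ on $B$, and $\Gamma\ge1$, let
$$\Delta_\Gamma(\mu,\nu;M)=\sup_{\text{tests }(F,G)}\big(\mathbb E_\mu F-\Gamma\,\mathbb E_\nu G\big).$$

An entry $(a,b,\gamma,d)$ says that a proof can continue from the outcomes $a,b$ if it is given $\mathsf{cr}(\gamma,d)$. We identify a relation $\Psi$ with the menu $\Psi\times\{(1,0)\}$. Then $\Delta_{\mathrm e^\varepsilon}(\mu,\nu;\Psi)\le\delta$ is precisely Clutch-DP's definition of an $(\varepsilon,\delta)$-approximate $\Psi$-coupling. For equality, $\Delta_\Gamma(\mu,\nu;=)=H_\Gamma(\mu\|\nu)$.

A *plan* for $(\mu,\nu,\Gamma,M)$ gives weights $\pi_m\ge0$ to countably many entries $m=(a_m,b_m,\gamma_m,d_m)$ of $M$, subject to
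$$\sum_{m:\,a_m=a}\pi_m\le\mu(a),\qquad\sum_{m:\,b_m=b}\gamma_m\pi_m\le\Gamma\nu(b)\qquad\text{for all }a,b.$$
Its *cost* is $|\mu|-\sum_m\pi_m+\sum_md_m\pi_m$. Thus additive credit is averaged, unmatched left mass is paid in full, and multiplicative credit is averaged separately for each right outcome.

**Lemma 3.2.** $\Delta_\Gamma(\mu,\nu;M)$ is at most the cost of any plan.

*Proof.* For a test $(F,G)$,
$$\mathbb E_\mu F\le|\mu|-\sum_m\pi_m+\sum_m\pi_mF(a_m)\le\text{cost}+\sum_m\pi_m\gamma_mG(b_m)\le\text{cost}+\Gamma\,\mathbb E_\nu G.\qquad∎$$

A menu on values defines a postcondition
$$[M](v,v')\triangleq\exists\gamma,d.\ \ulcorner(v,v',\gamma,d)\in M\urcorner*\mathsf{cr}(\gamma,d).$$

### 3.2 Relational Separation Logic Rules

We omit the postcondition when it is the same on both sides.

- **Val.** $Q(v,v')\vdash\mathsf{wp}\ v\sim v'\,\{Q\}$.
- **Bind.** $\mathsf{wp}\ e\sim e'\,\{v,v'.\ \mathsf{wp}\ K[v]\sim K'[v']\,\{Q\}\}\vdash\mathsf{wp}\ K[e]\sim K'[e']\,\{Q\}$.
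- **Mono.** $(\forall v,v'.\ Q\mathrel{-\!\!*}\mathsf{upd}\,Q')*\mathsf{upd}\,(\mathsf{wp}\ e\sim e'\,\{Q\})\vdash\mathsf{wp}\ e\sim e'\,\{Q'\}$. This includes framing.
- **Pure.** $\triangleright\,\mathsf{wp}\ K[e_2]\sim e'\vdash\mathsf{wp}\ K[e_1]\sim e'$, if $e_1$ steps purely to $e_2$.
- **Alloc.** $\triangleright(\forall\ell.\ \ell\mapsto v\mathrel{-\!\!*}\mathsf{wp}\ K[\ell]\sim e')\vdash\mathsf{wp}\ K[\mathsf{ref}\ v]\sim e'$.
- **Load.** $\ell\mapsto v*\triangleright(\ell\mapsto v\mathrel{-\!\!*}\mathsf{wp}\ K[v]\sim e')\vdash\mathsf{wp}\ K[!\ell]\sim e'$.
- **Store.** $\ell\mapsto v*\triangleright(\ell\mapsto w\mathrel{-\!\!*}\mathsf{wp}\ K[()]\sim e')\vdash\mathsf{wp}\ K[\ell\gets w]\sim e'$.
- **Stuck.** $\vdash\mathsf{wp}\ e\sim e'\,\{Q\}$, if $e$ is stuck.

Pure, Alloc, Load and Store also have right-hand versions, with $\mapsto_s$ and without $\triangleright$. Stuck reflects that external DP treats a crash like divergence; our quadruples do not assert safety.

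### 3.3 Rules for Sampling and Borrowing

Every expression has an *idle move*, the point mass at itself. If $s$ is a sampler, $K[s]$ also has a *sampling move*, the distribution of $K[z]$ for $z$ drawn from $s$.

**Sample.** Let $\mu$ and $\nu$ be moves of $e$ and $e'$, with $\Delta_\Gamma(\mu,\nu;M)\le\delta$. Put $j=1$ if $\mu$ samples and $j=0$ if it is idle. Then
$$\mathsf{cr}(\Gamma,\delta)*\triangleright^j\big(\forall(a,b,\gamma,d)\in M.\ \mathsf{cr}(\gamma,d)\mathrel{-\!\!*}\mathsf{wp}\ a\sim b\,\{Q\}\big)\ \vdash\ \mathsf{wp}\ e\sim e'\,\{Q\}.$$

**Loan.** For every $\kappa\ge0$,
$$\mathsf{mul}(\kappa)\mathrel{-\!\!*}\mathsf{wp}\ e\sim e'\,\{v,v'.\ Q(v,v')*\mathsf{mul}(\kappa)\}\ \vdash\ \mathsf{wp}\ e\sim e'\,\{Q\}.$$

**Slack.** $\big(\forall\eta>0.\ \mathsf{add}(\eta)\mathrel{-\!\!*}\mathsf{wp}\ e\sim e'\,\{Q\}\big)\vdash\mathsf{wp}\ e\sim e'\,\{Q\}$.

**Test.** Let $M_{F,G}$ be the menu of all $(v,v',\gamma,d)$ with $F(v)\le\gamma G(v')+d$. Then
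$$\big(\forall\text{ tests }(F,G)\text{ for }M.\ \ \mathsf{wp}\ e\sim e'\,\{[M_{F,G}]\}\big)\ \vdash\ \mathsf{wp}\ e\sim e'\,\{[M]\}.$$

None of these rules mentions more than one step of either program.

Both Laplace rules of Clutch-DP are instances of Sample, with plans of cost zero. Let the samplers have parameter $t$ and means $m,m'$, and give the entry for a left sample $z$ the probability of $z$ as its weight.

- For Laplace-shift, take $\Gamma=\mathrm e^{ct}$ with $|k+m-m'|\le c$, and the entries $(z,z+k,1,0)$.
- For Laplace-choice, where $|m-m'|\le1$, take $\Gamma=\mathrm e^{2t}$. Use $(z,z+1,1,0)$ when $z\ge T$ and $(z,z+m'-m,\mathrm e^{2t},0)$ when $z<T$.

Hence proofs from the structural and Laplace rules of Clutch-DP remain proofs in Ledger.

### 3.4 Internal and External Privacy

**Theorem 3.3 (Soundness and completeness).** Let $M$ be a menu on values, $\Gamma\ge1$ and $\delta\ge0$. Consider the quadruple
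$$\{\mathsf{cr}(\Gamma,\delta)\}\ e\sim e'\ \{[M]\}.\tag{2}$$

1. Every derivable assertion is valid. For arbitrary $e,e'$, if (2) is valid, then $\Delta_\Gamma(\mathsf{exec}(e,\sigma),\mathsf{exec}(e',\sigma');M)\le\delta$ for all heaps $\sigma,\sigma'$.
2. If $e,e'$ are self-contained and $\Delta_\Gamma([\![e]\!],[\![e']\!];M)\le\delta$, then (2) is derivable.

When $M$ is a relation, part 1 has the conclusion of Clutch-DP's adequacy theorem. Taking $M$ to be equality gives a two-way version of its soundness theorem.

**Corollary 3.4.** Suppose $f\,x$ is self-contained for every database $x$. Then $f$ is externally $(\varepsilon,\delta)$-DP if and only if
$$\{\mathsf{mul}(\varepsilon)*\mathsf{add}(\delta)\}\ f\,x\sim f\,y\ \{v=v'\}$$
is derivable for all adjacent $x,y$.

Some restriction on results is necessary. The program $\lambda x.\,\mathsf{ref}\ 0$ is externally $(0,0)$-DP, but it returns different locations from different heaps. Part 1 therefore rules out its quadruple.

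## 4 Reusable Specs for Privacy Accounting

The bounds in this section are known, or in Section 4.4 known up to constants. What is new is that they become specifications that compose by Bind and framing.

For $h:[0,\infty)\to[0,\infty]$, let
$$\langle h\rangle\triangleq\exists\gamma\ge1.\ \ulcorner h(\gamma)<\infty\urcorner*\mathsf{cr}(\gamma,h(\gamma)).$$
This assertion owns some point on the graph of $h$.

**Lemma 4.1.** Let $e,e'$ be self-contained, with $\mu=[\![e]\!]$ and $\nu=[\![e']\!]$. Suppose that $h_v\ge1$ on $[0,1)$ for each $v$, and that for all $\gamma\ge1$,
$$h(\gamma)\ge\sum_{\mu(v)>0}\mu(v)\,h_v\big(\gamma\nu(v)/\mu(v)\big).$$
Then $\{\langle h\rangle\}\,e\sim e'\,\{v=v'*\langle h_v\rangle\}$ is derivable.

*Proof.* Fix the witness $\gamma$ of $\langle h\rangle$, and put $\gamma_v=\gamma\nu(v)/\mu(v)$. Give weight $\mu(v)$ to the entry $(v,v,\gamma_v,h_v(\gamma_v))$ whenever $\gamma_v\ge1$. Every other $v$ is unmatched and costs $\mu(v)\le\mu(v)h_v(\gamma_v)$. This plan costs at most $h(\gamma)$. Apply Lemma 3.2 and Theorem 3.3(2). ∎

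### 4.1 Rényi Privacy and Privacy Filters

Fix $\alpha=1+\lambda>1$, and let $\mathcal R_\alpha\triangleq\langle\gamma\mapsto\gamma^{-\lambda}\rangle$. For $r\ge0$ and $0<\delta<1$,
$$\mathsf{mul}(r)*\mathcal R_\alpha\dashv\vdash\langle\gamma\mapsto(\mathrm e^r/\gamma)^\lambda\rangle,\qquad\mathsf{mul}\big(\tfrac{\ln(1/\delta)}\lambda\big)*\mathsf{add}(\delta)\vdash\mathcal R_\alpha.\tag{3}$$
The equivalence rescales the witness by $\mathrm e^r$. From right to left, a witness $\gamma\le\mathrm e^r$ is excluded by $\mathsf{add}(1)\vdash\mathsf{False}$.

**Theorem 4.2.** Let $e,e'$ be self-contained, with $\mu=[\![e]\!]$ and $\nu=[\![e']\!]$. Let $r\ge0$, and let $c$ be a nonnegative function on values. Then
$$\{\mathsf{mul}(r)*\mathcal R_\alpha\}\ e\sim e'\ \{v=v'*\mathsf{mul}(c(v))*\mathcal R_\alpha\}$$
is derivable if and only if
$$\sum_{\mu(v)>0}\mu(v)^\alpha\nu(v)^{1-\alpha}\mathrm e^{\lambda c(v)}\le\mathrm e^{\lambda r}.\tag{4}$$
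For $c=0$, condition (4) is $D_\alpha(\mu\|\nu)\le r$.

*Proof.* If (4) holds, apply (3) and Lemma 4.1 with $h_v(\gamma)=(\mathrm e^{c(v)}/\gamma)^\lambda$.

Conversely, let $M$ consist of the entries $(v,v,\gamma,h_v(\gamma))$. By (3) and Theorem 3.3(1), $\Delta_\Gamma(\mu,\nu;M)\le(\mathrm e^r/\Gamma)^\lambda$ for all $\Gamma\ge1$. Take a finite set $V$ in the support of $\mu$, and numbers $s_v>0$. Define
$$F(v)=\alpha\,\mathrm e^{\lambda c(v)}(\Gamma s_v)^{-\lambda},\qquad G(v)=\lambda\,\mathrm e^{\lambda c(v)}(\Gamma s_v)^{-\alpha}$$
on $V$, and zero elsewhere. The line $\gamma\mapsto F(v)-\gamma G(v)$ is tangent to the convex function $h_v$ at $\Gamma s_v$. So $(F,G)$ is a test once $\Gamma$ is large enough that $F,G\le1$. Multiplying the resulting inequality by $\Gamma^\lambda$ gives
$$\sum_{v\in V}\mathrm e^{\lambda c(v)}\big(\alpha\mu(v)s_v^{-\lambda}-\lambda\nu(v)s_v^{-\alpha}\big)\le\mathrm e^{\lambda r}.$$
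Taking $V=\{v\}$ and $s_v\to0$ shows that $\nu(v)>0$. Now put $s_v=\nu(v)/\mu(v)$ and let $V$ exhaust the support. ∎

So a proof buys $\mathcal R_\alpha$ once, using (3), and passes it from one mechanism to the next. While it is held, ordinary multiplicative credits pay for Rényi costs.

*Filters.* The privacy filter of Haselwarter et al. [2026, §4.2.1] is specified for an arbitrary client invariant. Instantiating that invariant with $\mathcal R_\alpha$ verifies the Rényi filter of Feldman and Zrnic [2021], with no change to the filter's code or proof.

*Advanced composition.* Probability distributions whose ratio lies in $[\mathrm e^{-\varepsilon},\mathrm e^\varepsilon]$ satisfy $D_\alpha\le\alpha\varepsilon^2/2$ [Bun and Steinke 2016]. Consider $k$ adaptively chosen mechanisms that are self-contained, almost surely terminating and $\varepsilon$-DP for a symmetric adjacency relation. Together they need $\mathsf{mul}(k\alpha\varepsilon^2/2)*\mathcal R_\alpha$. Optimizing $\alpha$ in (3) gives the budget
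$$\big(k\varepsilon^2/2+\varepsilon\sqrt{2k\ln(1/\delta)},\ \delta\big).$$
With $\varepsilon=1/k$, this is the bound claimed for (1).

### 4.2 Tight Composition

Let $\mathcal H$ be the set of countable sums $h(\gamma)=\sum_iw_i(1-s_i\gamma)_+$ with $w_i,s_i\ge0$ and $h(1)\ge1$. For a pair $\tau=(\xi,\zeta)$ of discrete probability distributions, define
$$(T_\tau h)(\gamma)=\sum_{\xi(z)>0}\xi(z)\,h\big(\gamma\zeta(z)/\xi(z)\big)=\sum_iw_iH_{s_i\gamma}(\xi\|\zeta).$$
Since $H_s(\xi\|\zeta)\ge(1-s)_+$, the map $T_\tau$ preserves $\mathcal H$. Also $T_{\tau_1}T_{\tau_2}=T_{\tau_1\times\tau_2}$, where the product is taken componentwise. For arbitrary assertions $I$ and $J$, let
$$\mathsf{Dom}_\tau(I,e,e',J)\triangleq\forall h\in\mathcal H.\ \{I*\langle T_\tau h\rangle\}\ e\sim e'\ \{J*\langle h\rangle\}.$$

**Theorem 4.3.** The following are derivable.

1. $\mathsf{Dom}_\tau(\mathsf{True},e,e',=)$, if $e,e'$ are self-contained and $H_\gamma([\![e]\!]\,\|\,[\![e']\!])\le H_\gamma(\xi\|\zeta)$ for all $\gamma\ge0$.
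2. $\mathsf{Dom}_{\tau_1}(I,e,e',J)$ and $\forall v,v'.\ \mathsf{Dom}_{\tau_2}(J(v,v'),K[v],K'[v'],J')$ together imply $\mathsf{Dom}_{\tau_1\times\tau_2}(I,K[e],K'[e'],J')$.
3. $\mathsf{Dom}_\tau(I,e,e',J)$ implies $\{I*\mathsf{cr}(\Gamma,H_\Gamma(\xi\|\zeta))\}\,e\sim e'\,\{J\}$ for every $\Gamma\ge1$.

*Proof.* Part 1 is Lemma 4.1. Part 2 is Bind, with the first hypothesis used at $T_{\tau_2}h$.

For part 3, put $\delta=H_\Gamma(\xi\|\zeta)$ and obtain $\mathsf{add}(\eta)$ by Slack. Choose $\Lambda>1$ with $\delta/(1-1/\Lambda)\le\delta+\eta$, and borrow $\mathsf{mul}(\ln\Lambda)$. The function
$$h(\gamma)=\frac{(1-\gamma/\Lambda)_+}{1-1/\Lambda}$$
belongs to $\mathcal H$, and $(T_\tau h)(\Lambda\Gamma)=\delta/(1-1/\Lambda)$. So we own $\langle T_\tau h\rangle$. Use Bind with empty contexts to run both programs, obtaining $J*\mathsf{cr}(\gamma,h(\gamma))$.

If $\gamma\ge\Lambda$, repay the loan. Otherwise apply Sample with two idle moves and the single entry $(v,v',\Lambda,0)$, of weight $\gamma/\Lambda$. This plan costs $1-\gamma/\Lambda\le h(\gamma)$ and yields the credit needed to repay. ∎

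The resulting bound is attained by independent samples from the pairs themselves. This recovers tight composition for discrete dominating pairs [Zhu et al. 2022], including the optimal composition theorem of Kairouz et al. [2015].

### 4.3 Subsampling

**Proposition 4.4.** Suppose $\{I\}\,e_0\sim e_0'\,\{J\}$, and $\{I*\mathsf{cr}(\gamma,d)\}\,e_1\sim e_j'\,\{J\}$ for $j=0,1$. Let $\mathsf{flip}\ p$ return true with probability $p$, and put $\Gamma=1-p+p\gamma$. Then
$$\{I*\mathsf{cr}(\Gamma,pd)\}\ \ \mathsf{if}\ \mathsf{flip}\ p\ \mathsf{then}\ e_1\ \mathsf{else}\ e_0\ \sim\ \mathsf{if}\ \mathsf{flip}\ p\ \mathsf{then}\ e_1'\ \mathsf{else}\ e_0'\ \ \{J\}.$$

*Proof.* Apply Sample to the two coins, writing $1$ for true. Give the entries $(1,1,\gamma,d)$, $(1,0,\gamma,d)$ and $(0,0,1,0)$ the weights $p\Gamma/\gamma$, $p-p\Gamma/\gamma$ and $1-p$. These are nonnegative because $\Gamma\le\gamma$. All plan constraints hold with equality, and the cost is $pd$. ∎

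When the coin decides whether to keep the record on which two databases differ, this is the usual amplification bound [Balle et al. 2018]. The two left outcomes share the right outcome $0$, which choice composition forbids across branches.

### 4.4 The Interactive Sparse Vector Technique

We use the implementation of Haselwarter et al. [2026, §4.1]. Above Threshold samples $\hat T$ from $\mathsf{Laplace}\ (\varepsilon/2)\ T$. It returns a closure that maps a query $q$ and a database $x$ to $\hat T\le\mathsf{Laplace}\ (\varepsilon/4)\ (q\,x)$.

The program $\mathsf{SVT}\ \varepsilon\ T\ N$ stores such a closure and a counter, initially $N-1$. It returns a function that forwards queries to the stored closure. After a true answer, if the counter is positive, it decrements the counter and stores a fresh closure.

Their specification says that from $\mathsf{mul}(N\varepsilon)$, the two runs return functions $g,g'$ and a token $I(N)$ such that
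$$\{I(n+1)\}\ g\,q\,x\sim g'\,q\,x'\ \{b=b'*I(\mathsf{if}\ b\ \mathsf{then}\ n\ \mathsf{else}\ n+1)\}$$
for all $n$, adjacent $x,x'$ and internally 1-sensitive $q$. The last condition means $\{\mathsf{True}\}\,q\,x\sim q\,x'\,\{|v-v'|\le1\}$ for adjacent inputs, with integer results.

**Proposition 4.5.** Let $0<\varepsilon\le1/4$, $0<\delta<1$ and $N\ge128\ln(1/\delta)$. The same specification is derivable from the precondition
$$\mathsf{mul}\Big(N\varepsilon^2/8+\varepsilon\sqrt{N\ln(1/\delta)/2}\Big)*\mathsf{add}(\delta).$$

*Proof.* Put $\lambda=\varepsilon^{-1}\sqrt{8\ln(1/\delta)/N}$, $\alpha=1+\lambda$, $t=\varepsilon/4$ and $r=2\alpha t^2$. Then $\alpha t\le1/8$. By (3), the precondition yields $\mathsf{mul}(Nr)*\mathcal R_\alpha$.

Consider the comparisons $\hat T\le\mathsf{Laplace}\ t\ m$ and $\hat T\le\mathsf{Laplace}\ t\ m'$, where $|m-m'|\le1$. Let $p,p'$ be their probabilities of being true. Put $y=p'/p-1$ and $z=(1-p')/(1-p)-1$. Both $1+y$ and $1+z$ lie in $[\mathrm e^{-t},\mathrm e^t]$, so $|y|,|z|\le u:=t\mathrm e^t$. Moreover $py+(1-p)z=0$, so $(1-p)z^2=p|yz|\le pu^2$. Taylor's theorem for $s\mapsto(1+s)^{-\lambda}$ gives
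$$p(1+y)^{-\lambda}+(1-p)(1+z)^{-\lambda}\le1+p\,\lambda\alpha\,\mathrm e^{(\alpha+1)t}u^2.$$
Multiplying the first summand by $\mathrm e^{-\lambda r}$ lowers the left side by at least $p\,\mathrm e^{-\lambda t}(1-\mathrm e^{-\lambda r})$. Since $\lambda r\le1/32$,
$$1-\mathrm e^{-\lambda r}\ge1.9\,\lambda\alpha t^2\ge\lambda\alpha t^2\mathrm e^{(2\alpha+2)t}=\mathrm e^{\lambda t}\lambda\alpha\,\mathrm e^{(\alpha+1)t}u^2.$$
Hence $p(1+y)^{-\lambda}\mathrm e^{-\lambda r}+(1-p)(1+z)^{-\lambda}\le1$. This is (4) with $c(\mathsf{true})=0$ and $c(\mathsf{false})=r$. By Theorem 4.2, a comparison costs $\mathsf{mul}(r)$ when true and nothing when false, and it returns $\mathcal R_\alpha$ in both cases.

Let $I(0)=\mathsf{True}$. For $n\ge1$, let $I(n)$ own $\mathsf{mul}(nr)*\mathcal R_\alpha$, both counters with value $n-1$, and both references, holding closures with a common threshold. Fresh thresholds can be made equal for free, because their samplers are identical. This establishes $I(N)$. A false answer preserves $I(n+1)$, and a true answer turns it into $I(n)$. ∎

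## 5 Soundness: A Model of Ledger

### 5.1 An Optimal Composition Theorem

We write $\mu\triangleright\!\!=k$ for the bind $\sum_a\mu(a)k(a)$.

**Theorem 5.1.** For a menu $M$, distributions $\mu,\nu$, and $\Gamma\ge1$, $\delta\ge0$, the following are equivalent.

- (a) For all distribution-valued maps $k,k'$ and relations $\Psi$: if $\Delta_\gamma(k(a),k'(b);\Psi)\le d$ for every $(a,b,\gamma,d)\in M$, then $\Delta_\Gamma(\mu\triangleright\!\!=k,\ \nu\triangleright\!\!=k';\Psi)\le\delta$.
- (b) $\Delta_\Gamma(\mu,\nu;M)\le\delta$.
- (c) For every $\eta>0$, some plan has cost at most $\delta+\eta$.

Thus no composition law that knows only the budgets of the continuations can improve on plans.

*Proof.* (b)⇒(a). A test $(F,G)$ for $\Psi$ gives the test $(a\mapsto\mathbb E_{k(a)}F,\ b\mapsto\mathbb E_{k'(b)}G)$ for $M$.

(a)⇒(b). Given a test $(F,G)$ for $M$, let $k(a)$ and $k'(b)$ be the distributions on a one-point set with masses $F(a)$ and $G(b)$. Let $\Psi$ be equality. The hypothesis of (a) holds, and its conclusion is $\mathbb E_\mu F\le\Gamma\,\mathbb E_\nu G+\delta$.

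(c)⇒(b) is Lemma 3.2.

(b)⇒(c). Let $c^*$ be the infimum of the costs of plans. For finite $M_0\subseteq M$, maximize $\sum_m(1-d_m)\pi_m$ over plans supported on $M_0$. This is a feasible, bounded, finite linear program, of value at most $|\mu|-c^*$. Linear programming duality gives finitely supported $U,G\ge0$ with
$$U(a)+\gamma G(b)\ge1-d\ \text{ on }M_0,\qquad\mathbb E_\mu U+\Gamma\,\mathbb E_\nu G\le|\mu|-c^*.$$
Since $\gamma\ge1$, truncating $U$ and $G$ at $1$ preserves these inequalities. Then $(F,G)=(1-U,G)$ is a test for $M_0$ with $\mathbb E_\mu F-\Gamma\,\mathbb E_\nu G\ge c^*$.

Tests with this property form a closed subset of the compact space $[0,1]^A\times[0,1]^B$, because the expectations are continuous by dominated convergence. As $M_0$ varies, these sets have the finite intersection property. A common point is a test for $M$, so $c^*\le\Delta_\Gamma(\mu,\nu;M)\le\delta$. ∎

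The next lemma will let us frame credits.

**Lemma 5.2.** Let $\Delta_\Gamma(\mu,\nu;M)\le\delta$, $\gamma_0\ge1$ and $\delta_0\ge0$. If $F,G$ take values in $[0,1]$ and $F(a)\le\gamma_0\gamma G(b)+\delta_0+d$ on $M$, then $\mathbb E_\mu F\le\gamma_0\Gamma\,\mathbb E_\nu G+\delta_0+\delta$.

*Proof.* The pair $((F-\delta_0)_+,\min(1,\gamma_0G))$ is a test for $M$. ∎

**Corollary 5.3 (Choice composition in expectation).** Let $(\Xi_i)$ be a countable partition of $A$. Let $\Phi_i$ be relations whose images $B_i=\Phi_i(\Xi_i)$ are pairwise disjoint. Suppose that $\mu,\nu$ have an $(\varepsilon_i,\delta_i)$-approximate $\Phi_i$-coupling. Suppose also that $k(a),k'(b)$ have an $(\varepsilon_i',\delta_i')$-approximate $\Psi$-coupling whenever $a\in\Xi_i$ and $(a,b)\in\Phi_i$. Then the binds have an $(\varepsilon,\delta)$-approximate $\Psi$-coupling for all
$$\varepsilon\ge\sup_i(\varepsilon_i+\varepsilon_i'),\qquad\delta\ge\sum_i\big(\delta_i+\mu(\Xi_i)\delta_i'\big).$$

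*Proof.* Let $(F,G)$ be a test for the menu of all $(a,b,\mathrm e^{\varepsilon_i'},\delta_i')$ with $a\in\Xi_i$ and $(a,b)\in\Phi_i$. Then $\big(1_{\Xi_i}(F-\delta_i')_+,\ 1_{B_i}\min(1,\mathrm e^{\varepsilon_i'}G)\big)$ is a test for $\Phi_i$. Hence
$$\mathbb E_\mu[1_{\Xi_i}F]\le\mathrm e^\varepsilon\,\mathbb E_\nu[1_{B_i}G]+\delta_i+\mu(\Xi_i)\delta_i'.$$
Sum over $i$ and apply Theorem 5.1. ∎

Clutch-DP's Theorem 5.2 is the two-branch case, with the larger additive term $\delta_1+\delta_2+\max(\delta_1',\delta_2')$.

### 5.2 The Weakest Precondition

We use four authoritative resources: one for each heap and one for each credit. Credits are nonnegative reals under addition, and additive credits are valid only below $1$. Let $S(\sigma,\sigma',\gamma,\delta)$ own the four authoritative elements, with totals $\ln\gamma$ and $\delta$. Besides the usual heap laws, we have:

- **(G1)** From $S(\sigma,\sigma',\gamma,\delta)*\mathsf{cr}(c,d)$ we learn that $\gamma\ge c$ and $\delta\ge d$, and we can update to $S(\sigma,\sigma',\gamma/c,\delta-d)$.
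- **(G2)** If $\delta+d<1$, we can update $S(\sigma,\sigma',\gamma,\delta)$ to $S(\sigma,\sigma',c\gamma,\delta+d)*\mathsf{cr}(c,d)$.

An *observation* $O=(F,G)$ is any pair of functions from values to $[0,1]$. Put
$$L_n(e,\sigma)=\mathbb E_{\mathsf{exec}_n(e,\sigma)}F,\qquad R(e',\sigma')=\mathbb E_{\mathsf{exec}(e',\sigma')}G,$$
and define
$$\mathsf{obs}_O(e,e')\triangleq\forall n,\sigma,\sigma',\gamma,\delta.\ S(\sigma,\sigma',\gamma,\delta)\mathrel{-\!\!*}\triangleright^{n+1}\ulcorner L_n(e,\sigma)\le\gamma R(e',\sigma')+\delta\urcorner,$$
$$\mathsf{wp}\ e\sim e'\,\{Q\}\triangleq\forall O,K,K'.\ \big(\forall v,v'.\ Q(v,v')\mathrel{-\!\!*}\mathsf{obs}_O(K[v],K'[v'])\big)\mathrel{-\!\!*}\mathsf{obs}_O(K[e],K'[e']).$$
We call the parenthesized hypothesis the *continuation*.

We use three standard facts about assertions of the form $\triangleright^n\ulcorner\phi\urcorner$ [Jung et al. 2018]. They absorb basic updates. They commute with universal quantification, so the same resources can establish a whole family of them. Finally, if $\triangleright^n\ulcorner\phi\urcorner$ is valid, then $\phi$ is true.

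### 5.3 Soundness of the Rules

*Structural rules.* Val is immediate, Bind composes contexts, and Mono holds because $\mathsf{obs}$ absorbs updates. For Stuck, $L_n=0$.

For a deterministic left step, the case $n=0$ is trivial, since $L_0=0$ on non-values. Otherwise $L_n$ equals $L_{n-1}$ of the successor. We remove one $\triangleright$, update the ghost heap, and use the hypothesis at $n-1$. Right steps leave $R$ unchanged and use the same $n$.

*Sample.* Fix $O,K,K'$, a continuation, $n$ and the state. The case $n<j$ is trivial. Otherwise use (G1) to give up $\mathsf{cr}(\Gamma,\delta)$. This leaves $S(\sigma,\sigma',\gamma_0,\delta_0)$, where the original totals were $\gamma_0\Gamma$ and $\delta_0+\delta$. Remove $j$ laters. For each $(a,b,\gamma,d)\in M$ we obtain, under $\triangleright^{n-j+1}$,
$$L_{n-j}(K[a],\sigma)\le\gamma_0\gamma\,R(K'[b],\sigma')+\delta_0+d.$$
This is trivial if $\delta_0+d\ge1$. Otherwise it follows from (G2) and the hypothesis of the rule. All these inequalities hold together, so Lemma 5.2 applies. Its conclusion is the goal, because
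$$L_n(K[e],\sigma)=\mathbb E_{a\sim\mu}L_{n-j}(K[a],\sigma),\qquad R(K'[e'],\sigma')=\mathbb E_{b\sim\nu}R(K'[b],\sigma').$$

*Slack.* The current additive total $\delta$ is below $1$. For every $0<\eta<1-\delta$, (G2) and the hypothesis give the required inequality with $\delta+\eta$. These inequalities together give it with $\delta$.

*Loan.* For $O=(F,G)$, let $O'=(F,\mathrm e^{-\kappa}G)$. Then, for all $a,b$,
$$\mathsf{obs}_O(a,b)\ \dashv\vdash\ \mathsf{mul}(\kappa)\mathrel{-\!\!*}\mathsf{obs}_{O'}(a,b).\tag{5}$$
From left to right, use (G1) to divide the multiplicative total by $\mathrm e^\kappa$. From right to left, use (G2) to multiply it by $\mathrm e^\kappa$. In both cases the product $\gamma R$ is unchanged.

By (5), a continuation for $Q$ at $O$ is a continuation for $Q*\mathsf{mul}(\kappa)$ at $O'$. The hypothesis of Loan, used at $O'$, therefore gives $\mathsf{mul}(\kappa)\mathrel{-\!\!*}\mathsf{obs}_{O'}(K[e],K'[e'])$. Apply (5) once more.

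*Test.* Fix $O,K,K'$, and let $C_M$ be the continuation for $[M]$. It suffices to prove
$$C_M\ \vdash\ \exists\text{ test }(F,G)\text{ for }M.\ \ C_{M_{F,G}}.\tag{6}$$
We work in the standard model of Iris, at a step index $i$ and a valid resource $x$. There $\triangleright^{n+1}\ulcorner\phi\urcorner$ holds exactly when $n\ge i$ or $\phi$ is true.

If $x$ contains any part of the four authoritative elements, then $x$ and its extensions are incompatible with $S$. They satisfy every $\mathsf{obs}$ vacuously, and the test $(0,0)$ will do.

Otherwise, let $x$ own heap fragments $\sigma_x,\sigma_x'$ and credits $\mathsf{cr}(\gamma_x,\delta_x)$. It is compatible with $S(\sigma,\sigma',\gamma,\delta)$ exactly when $\sigma\supseteq\sigma_x$, $\sigma'\supseteq\sigma_x'$, $\gamma\ge\gamma_x$ and $\delta_x\le\delta<1$. Consequently, $\mathsf{obs}_O(a,b)$ holds at $(i,x)$ if and only if
$$L_n(a,\sigma)\le\gamma_xR(b,\sigma')+\delta_x\qquad\text{for all }n<i,\ \sigma\supseteq\sigma_x,\ \sigma'\supseteq\sigma_x'.\tag{7}$$
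The two heaps vary independently. So, with $\sup\emptyset=0$, define
$$\hat F(v)=\sup_{n<i,\ \sigma\supseteq\sigma_x}L_n(K[v],\sigma),\qquad\hat G(v')=\inf_{\sigma'\supseteq\sigma_x'}R(K'[v'],\sigma').$$
We claim that $\mathsf{cr}(\gamma,d)\mathrel{-\!\!*}\mathsf{obs}_O(K[v],K'[v'])$ holds at $(i,x)$ if and only if
$$\hat F(v)\le\gamma\gamma_x\hat G(v')+d+\delta_x.\tag{8}$$
For necessity, (8) is trivial if $d+\delta_x\ge1$. Otherwise apply (7) to $x$ extended by exactly these credits. For sufficiency, lowering the index or extending the resource further only weakens (7), or makes $\mathsf{obs}$ vacuous.

Put $F=(\hat F-\delta_x)_+$ and $G=\min(1,\gamma_x\hat G)$. Since $\gamma\ge1$, inequality (8) is equivalent to $F(v)\le\gamma G(v')+d$. Thus, for *every* menu $M'$, the assertion $C_{M'}$ holds at $(i,x)$ exactly when $(F,G)$ is a test for $M'$. Taking $M'=M$ and then $M'=M_{F,G}$ proves (6).

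### 5.4 Adequacy

*Proof of Theorem 3.3(1).* Section 5.3 shows that derivable assertions are valid. Suppose (2) is valid. We may assume $\delta<1$, since $\Delta_\Gamma\le1$. Fix heaps $\sigma,\sigma'$ and a test $O=(F,G)$ for $M$, and allocate $S(\sigma,\sigma',\Gamma,\delta)*\mathsf{cr}(\Gamma,\delta)$.

On values, $L_n=F$ and $R=G$. So (G1) gives $[M](v,v')\vdash\mathsf{obs}_O(v,v')$, which is a continuation for the empty contexts. We obtain
$$\triangleright^{n+1}\ulcorner L_n(e,\sigma)\le\Gamma R(e',\sigma')+\delta\urcorner$$
for each $n$. Hence the inequality is true for each $n$, and monotone convergence finishes the proof. ∎

*Invariants.* To use Iris invariants, pass the world satisfaction and the mask tokens through the precondition and postcondition of $\mathsf{wp}$. Every rule except Test carries over by framing, and a conclusion of Test can be framed afterwards. Adequacy allocates these resources initially.

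## 6 Completeness

### 6.1 Running One Program at a Time

Write $\mathsf{heap}(\sigma)$ and $\mathsf{heap}_s(\sigma')$ for ownership of all cells of a left and a right heap.

**Lemma 6.1 (Left runs).** Let $F$ take values in $[0,1]$, and put $p(e,\sigma)=\mathbb E_{\mathsf{exec}(e,\sigma)}F$. Let $c\ge1$ and $y,z\ge0$, and put $W(s)=\mathsf{cr}(c+ys,\ zs)$. For good $(e,\sigma)$, we can derive
$$\mathsf{heap}(\sigma)*W(p(e,\sigma))*\big(\forall v.\ W(F(v))\mathrel{-\!\!*}\mathsf{wp}\ v\sim e'\,\{Q\}\big)\ \vdash\ \mathsf{wp}\ e\sim e'\,\{Q\}.$$

*Proof.* Use Löb induction, generalizing over good $(e,\sigma)$. For a value, use the last hypothesis. For a stuck expression, use Stuck.

For a deterministic step, use the corresponding rule, which provides the $\triangleright$ needed for the induction. The number $p$ is unchanged. Loads and stores access owned cells, by well-formedness. Alloc returns a location outside $\operatorname{dom}\sigma$, by exclusivity, so Lemma 2.2 applies.

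For a sampling move $\mu$, keep the right program idle. For each $a$ in the support of $\mu$, give weight $\mu(a)$ to the entry
$$\big(a,\ e',\ c+y\,p(a,\sigma),\ z\,p(a,\sigma)\big).$$
Since $\mathbb E_{a\sim\mu}\,p(a,\sigma)=p(e,\sigma)$, this is a plan for $\Gamma=c+y\,p(e,\sigma)$ of cost $z\,p(e,\sigma)$. Apply Sample and the induction hypothesis. ∎

**Lemma 6.2 (Right runs).** Let $G$ take values in $[0,1]$, and put $q_N(e',\sigma')=\mathbb E_{\mathsf{exec}_N(e',\sigma')}G$. Suppose $(e',\sigma')$ is good, $q_N(e',\sigma')>0$ and $m\ge1$. For every value $w$, we can derive
$$\mathsf{heap}_s(\sigma')*\mathsf{cr}\Big(\frac m{q_N(e',\sigma')},0\Big)\ \vdash\ \mathsf{wp}\ w\sim e'\,\Big\{\ulcorner v=w\wedge G(v')>0\urcorner*\mathsf{cr}\Big(\frac m{G(v')},0\Big)\Big\}.$$

*Proof.* Use induction on $N$. For a value, use Val. Otherwise $q_N>0$ implies that $N\ge1$ and that $e'$ is not stuck. Deterministic steps are treated as in Lemma 6.1.

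For a sampling move $\nu$, keep the left program idle. Write $q=q_N(e',\sigma')$ and $q_b=q_{N-1}(b,\sigma')$. Whenever $\nu(b)q_b>0$, give weight $\nu(b)q_b/q$ to the entry $(w,b,m/q_b,0)$. The weights sum to one, and the constraint at $b$ holds with equality for $\Gamma=m/q$. So this plan has cost zero. Apply Sample and the induction hypothesis. ∎

### 6.2 Deriving Every True Bound

The two lemmas need a reserve of multiplicative credit on every branch, including branches that contribute nothing to the test. A large loan makes this reserve negligible.

*Proof of Theorem 3.3(2).* Let $\mu=[\![e]\!]$ and $\nu=[\![e']\!]$. We apply both lemmas with empty initial heaps.

Suppose first that $|\nu|=0$. The constant pair $(1,1)$ is a test for $M$, so $|\mu|\le\delta$. Apply Lemma 6.1 with $F=1$ and $(c,y,z)=(1,0,1)$. At a left value we own $\mathsf{add}(1)$, which proves anything.

Otherwise, choose $N_0$ with $t:=|\mathsf{exec}_{N_0}(e',\emptyset)|>0$. Obtain $\mathsf{add}(\eta)$ by Slack. Put $\Lambda=\max(1/t,\,2/\eta)$ and borrow $\mathsf{mul}(\ln\Lambda)$. We now own $\mathsf{cr}(\Lambda\Gamma,\delta+\eta)$. It suffices to establish $[M']$, where
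$$M'=\{(v,v',\Lambda\gamma,d):(v,v',\gamma,d)\in M\}.$$
By Test, we may fix a test $(F,G)$ for $M'$ and establish $[M_{F,G}]$. Put $G_1=\min(1,\Lambda G)$. Then $(F,G_1)$ is a test for $M$. Writing $p=\mathbb E_\mu F$ and $q=\mathbb E_\nu G_1$, the hypothesis of the theorem gives
$$p\le\Gamma q+\delta.$$

*Case $\Gamma q\le\eta$.* Then $p\le\delta+\eta$, and also $1/t\le\Lambda\Gamma$. So we can apply Lemma 6.1 with $(c,y,z)=(1/t,0,1)$. At a left value $v$ we own $\mathsf{cr}(1/t,F(v))$. Apply Lemma 6.2 with the constant function $1$, $N=N_0$ and $m=1$, framing $\mathsf{add}(F(v))$. We reach a value $v'$, and $(v,v',1,F(v))\in M_{F,G}$.

*Case $\Gamma q>\eta$.* Choose $N$ such that $q_N=\mathbb E_{\mathsf{exec}_N(e',\emptyset)}G_1$ satisfies $\Gamma q_N\ge\Gamma q-\eta/2>0$. Let $\theta=(\Gamma q-\eta)/(\Gamma q+\delta)\in(0,1)$. Then
$$\theta p\le\Gamma q-\eta\le\Gamma q_N-1/\Lambda,\qquad(1-\theta)p\le\delta+\eta.$$
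These inequalities say that our credits suffice for Lemma 6.1 with
$$c=1/q_N,\qquad y=\Lambda\theta/q_N,\qquad z=1-\theta.$$
At a left value $v$ we own $\mathsf{cr}(m/q_N,d)$, where $m=1+\Lambda\theta F(v)$ and $d=(1-\theta)F(v)$. Apply Lemma 6.2 with $G_1$, framing $\mathsf{add}(d)$. We reach a value $v'$ and own $\mathsf{cr}(\gamma,d)$ with $\gamma=m/G_1(v')$. Finally,
$$\gamma G(v')+d\ \ge\ m/\Lambda+(1-\theta)F(v)\ \ge\ F(v),$$
so $(v,v',\gamma,d)\in M_{F,G}$. ∎

### 6.3 The Limits of Choice Composition

A *choice derivation* is a well-founded tree whose nodes are labelled by two configurations and a budget $\varepsilon,\delta\ge0$. At a leaf, either the configurations are equal values or $\delta\ge1$.

An inner node applies the two-branch case of Corollary 5.3 with Clutch-DP's bound $\delta\ge\delta_1+\delta_2+\max(\delta_1',\delta_2')$. Here $\mu$ runs the left program for zero steps or one, and $\nu$ runs the right program for any number of steps. The couplings $\Phi_i$ are arbitrary, and there is one child for each continuation premise. Apart from presampling, these are the steps from which the weakest precondition of Clutch-DP is built [Haselwarter et al. 2026, Appendix A.2].

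**Theorem 6.3.** Let $k\ge2$, and let $f_k$ be as in (1). Every choice derivation for $f_k\,0$ and $f_k\,1$ has $\varepsilon+4\delta\ge1$.

*Proof.* We may restrict each $\Phi_i$ to the supports of $\mu$ and $\nu$. Indeed, a test for the restricted relation becomes a test for $\Phi_i$ after setting $F=0$ and $G=1$ off the supports. So every node consists of reachable configurations. Let $u,u'$ list the samples they have drawn, and put $t=1/k$. We show that
$$\varepsilon+4\delta\ge1\ \text{ if }u\ne u',\qquad\varepsilon+4\delta\ge1-|u|/k\ \text{ if }u=u'.$$

*Unequal lists.* By Corollary 5.3, the two output distributions at a node satisfy its $(\varepsilon,\delta)$ bound. Every outcome of a sampler has probability at most $\tanh(t/2)\le1/4$.

- If the lists disagree at a common position, then $\delta\ge1$.
- If $u$ is a proper prefix of $u'$, the next left sample differs from the right one with probability at least $3/4$. So $\delta\ge3/4$.
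- If $u'$ is a proper prefix of $u$, then $1\le\mathrm e^\varepsilon/4+\delta$. So $\varepsilon\ge1$ or $\delta>1/4$.

*Equal lists.* Use induction on the tree. We may assume $|u|<k$ and $\varepsilon+4\delta<1$, so the node is inner. Budgets do not increase along edges, so every child has equal lists too. For $X\subseteq\Xi_i$, the coupling gives
$$\mu(X)\le\mathrm e^{\varepsilon_i}\nu(\Phi_i(X))+\delta_i.\tag{9}$$
Since $\delta_1+\delta_2<1$, some branch has a child. Among the branches with a child, let $i$ be one with the largest $\varepsilon_i$. If the left program does not sample at this node, the induction hypothesis for a child gives the claim.

Otherwise, let $X$ be the event that the new left sample is at most $0$, and put $P=\mu(X)\ge1/2$. In every right outcome paired with $X$ by a child, the same sample has been drawn. These outcomes have total probability at most $\mathrm e^{-t}P$, because the right mean is $1$. Apply (9) to $X\cap\Xi_1$ and $X\cap\Xi_2$, and add, using disjointness:
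$$P\le\mathrm e^{\varepsilon_i-t}P+\delta_1+\delta_2.$$
As $1-\mathrm e^{-s}\ge s/2$ on $[0,1]$, it follows that $\varepsilon_i+4(\delta_1+\delta_2)\ge t$. A child in branch $i$ satisfies $\varepsilon_i'+4\delta_i'\ge1-(|u|+1)/k$. Adding the two bounds gives the claim. ∎

By contrast, Section 4.1 with $\delta=1/k$ verifies $f_k$ in Ledger with both parameters tending to zero.

## 7 Related Work

*Logics for DP.* Clutch-DP supplies our language, our credits, and the filter and SVT specifications. Its choice composition builds on Albarghouthi and Hsu [2018]. Barthe et al. [2016] add advanced composition to apRHL as a dedicated rule and apply it to the SVT. Sato et al. [2019] handle Rényi DP through separate liftings, and Sato [2026] formalizes it in Isabelle/HOL. In Ledger, both notions use the original two credits.

*Completeness.* The closest completeness result is that of eRHL [Avanzini et al. 2025]. The strategy of fixing a test and then analyzing the two programs separately comes from there and from the duality rule of Barthe et al. [2025]. Our Test rule adapts that idea to a logic with framing and higher-order state. Theorem 3.3 also needs no termination assumption. Lemma 6.1 uses Löb induction over a semantic invariant, in the spirit of Hostert et al. [2026].

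*Separation logic.* Averaging additive credits and conjuring arbitrarily small ones come from Eris and Approxis [Aguirre et al. 2024; Haselwarter et al. 2025]. Lohse et al. [2026] give an algebraic account of such averaging. Our model uses biorthogonality, as do Bizjak and Birkedal [2015]. Guéneau et al. [2019] allow debts in the form of negative time credits, which must not be discarded. We have not seen Loan, or its justification by rescaling an observation, elsewhere.

*Couplings.* The implication (b)⇒(a) of Theorem 5.1 is close to the definition of a coupling. We recall Kantorovich-style bind lemmas of this form in the Rocq development of the Clutch logics, and claim no novelty for that step. The equivalence with plans extends the Strassen theorem for approximate liftings [Barthe et al. 2019] to outcome-dependent budgets. It resembles duality for unbalanced optimal transport [Chizat et al. 2018].

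*Privacy accounting.* The operator $T_\tau$ is the usual recursion on privacy loss distributions. Condition (4) is a form of ex-post Rényi DP [Ghazi et al. 2025]. Charging only true answers, with equal thresholds, follows the target-charging technique [Cohen and Lyu 2023], which Liu et al. [2026] combine with Rényi filters.

## 8 Conclusion and Future Work

With averaging and borrowing, the two credits of Clutch-DP suffice to prove every true $(\varepsilon,\delta)$ or Rényi bound for self-contained programs. They also support exact composition through abstract specifications.

Completeness covers an interactive mechanism once it is linked with a client so that the whole program is self-contained. We have not shown that every private interactive library has a token-based interface specification like that of Section 4.4. That question remains open, as do mechanization and the treatment of concurrency.

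## References

- A. Aguirre, P. G. Haselwarter, M. de Medeiros, K. H. Li, S. O. Gregersen, J. Tassarotti, L. Birkedal. 2024. Error credits: resourceful reasoning about error bounds for higher-order probabilistic programs. ICFP.
- A. Albarghouthi, J. Hsu. 2018. Synthesizing coupling proofs of differential privacy. POPL.
- M. Avanzini, G. Barthe, D. Davoli, B. Grégoire. 2025. A quantitative probabilistic relational Hoare logic. POPL.
- B. Balle, G. Barthe, M. Gaboardi. 2018. Privacy amplification by subsampling: tight analyses via couplings and divergences. NeurIPS.
- G. Barthe, T. Espitau, J. Hsu, T. Sato, P.-Y. Strub. 2019. Relational ⋆-liftings for differential privacy. LMCS 15(4).
- G. Barthe, N. Fong, M. Gaboardi, B. Grégoire, J. Hsu, P.-Y. Strub. 2016. Advanced probabilistic couplings for differential privacy. CCS.
- G. Barthe, M. Gao, T. Wang, L. Zhou. 2025. Complete quantum relational Hoare logics from optimal transport duality. arXiv:2501.15238.
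- A. Bizjak, L. Birkedal. 2015. Step-indexed logical relations for probability. FoSSaCS.
- M. Bun, T. Steinke. 2016. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC.
- L. Chizat, G. Peyré, B. Schmitzer, F.-X. Vialard. 2018. Unbalanced optimal transport: dynamic and Kantorovich formulations. J. Funct. Anal.
- E. Cohen, X. Lyu. 2023. The target-charging technique for privacy accounting across interactive computations. arXiv:2302.11044.
- C. Dwork, F. McSherry, K. Nissim, A. Smith. 2006. Calibrating noise to sensitivity in private data analysis. TCC.
- V. Feldman, T. Zrnic. 2021. Individual privacy accounting via a Rényi filter. NeurIPS.
- B. Ghazi, P. Kamath, A. Knop, R. Kumar, P. Manurangsi, C. Zhang. 2025. Private hyperparameter tuning with ex-post guarantee. arXiv:2508.15183.
- A. Guéneau, J.-H. Jourdan, A. Charguéraud, F. Pottier. 2019. Formal proof and analysis of an incremental cycle detection algorithm. ITP.
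- P. G. Haselwarter, A. Aguirre, S. O. Gregersen, K. H. Li, J. Tassarotti, L. Birkedal. 2026. Modular verification of differential privacy in probabilistic higher-order separation logic. PLDI. Extended version, arXiv:2604.12713.
- P. G. Haselwarter, K. H. Li, A. Aguirre, S. O. Gregersen, J. Tassarotti, L. Birkedal. 2025. Approximate relational reasoning for higher-order probabilistic programs. POPL.
- J. Hostert, Z. Zhang, P. Liu, S. O. Gregersen, R. Jung, J. Tassarotti. 2026. Completeness of Iris-based program logics. ICFP.
- R. Jung, R. Krebbers, J.-H. Jourdan, A. Bizjak, L. Birkedal, D. Dreyer. 2018. Iris from the ground up. J. Funct. Program. 28.
- P. Kairouz, S. Oh, P. Viswanath. 2015. The composition theorem for differential privacy. ICML.
- P. Liu, A. Caulfield, M. Chen, R. Cummings, R. Geambasu, M. Lécuyer, P. Tholoniat. 2026. Adaptive target-charging with privacy filters and individual accounting. arXiv:2612.17559.
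- J. Lohse, P. Liu, D. Dreyer, D. Garg, E. D'Osualdo. 2026. Probabilistic resource algebras. arXiv:2612.44765.
- I. Mironov. 2017. Rényi differential privacy. CSF.
- T. Sato. 2026. Formalization of Rényi differential privacy in Isabelle/HOL. arXiv:2610.25636.
- T. Sato, G. Barthe, M. Gaboardi, J. Hsu, S. Katsumata. 2019. Approximate span liftings. LICS.
- Y. Zhu, J. Dong, Y.-X. Wang. 2022. Optimal accounting of differential privacy via characteristic function. AISTATS.
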